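\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\Op}{\mathcal O}
\newcommand{\Ob}{\overline{\mathcal O}}
\newcommand{\ID}{\mathbf 1}
\newcommand{\Gl}{\operatorname{Gl}}

\title{On the removal of singularities from $\pi$-flat outputs of linear
time-varying differential-delay systems}
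\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a linear time-varying system with one delay has a $\pi$-flat output
that is nonsingular, i.e., smooth exactly along the smooth trajectories. We give
a necessary and sufficient condition for retarded and neutral systems with
analytic coefficients, the coefficient of $\dot x(t)$ being invertible at all
times. With at least two inputs, every $\pi$-flat system of this type satisfies
it if its coefficients are, for instance, exponential polynomials or analytic
functions with a common period. A $\pi$-flat system of arbitrary implicit form
with at least two inputs has a nonsingular output, with a time-invariant $\pi$,
if its coefficients are all rational in $t$, or all rational in $\cos\omega t$
and $\sin\omega t$. When these two classes are mixed, the statement fails for
every number of inputs.
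\end{abstract}

\section{Introduction}

The systems studied here have the form
\begin{equation}\label{sysF}
F\xi=0,
\end{equation}
where $F\in\Op^{n\times(n+m)}$ has full row rank, so that $m$ is the number of
inputs. In the operator ring $\Op=K[\delta,\partial]$:
\begin{itemize}
\item $K$ is the field of real meromorphic functions on the time axis $\RR$,
\item $\partial=d/dt$,
\item $\delta f(t)=f(t-\tau)$, for a fixed delay $\tau>0$.
\end{itemize}
Antritter, Cazaurang, L\'evine and Middeke \cite{ACLM} call \eqref{sysF}
$\pi$-flat when its trajectories correspond bijectively to free signals $y$
through $\xi=\pi^{-1}Qy$ and $y=\pi^{-1}P\xi$, where $P,Q$ are matrices over
$\Op$ and $\pi\in K[\delta]$. Their signals may be singular on a discrete set.
A smooth reference $y$ may therefore ask for an input that no actuator can
deliver.

\begin{ex}\label{ex:intro}
The running example of \cite{ACLM} is, with $\tau=1$,
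\begin{equation}\label{eq:ex}
\dot x_1=a\,(\delta-\delta^2)x_2,\qquad \dot x_2=\delta u_1 .
\end{equation}
For $a\neq0$ it has the $\pi$-flat output $y=x_1$, and
$x_2=\sum_{j\ge-1}\delta^j(\dot y/a)$. Suppose that $a$ is analytic with a
single zero $t_0$, and that $\dot y(t_0)\ne0$. Then $x_2$ is unbounded near
$t_0+j$ for every $j\ge-1$. One zero of one coefficient produces infinitely
many singular times.
\end{ex}

Our question is whether another choice of output removes all singular times at
once. We call a $\pi$-flat output \emph{nonsingular} if $y$ is smooth on $\RR$
exactly when $\xi$ is.

Let us recall the related work. For time-invariant delay systems, $\pi$-freeness
is due to Fliess and Mounier \cite{FM}, and no poles occur. Polynomial
coefficients are treated in \cite{CQR} and meromorphic ones in \cite{MCL,ACLM}.
Signals with isolated singularities are studied, without delays, in
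\cite{Zerz,Bock}. Kaminski, L\'evine and Ollivier \cite{KLO} distinguish the
singularities that a change of flat output removes from those it does not, for
nonlinear ordinary differential systems.

The closest results are those of Quadrat and Robertz \cite{QR07,QR10,QR14}.
Building on Stafford's work \cite{St78}, they show that a controllable linear
ordinary differential system with at least two inputs is flat over its own
coefficient ring, when this ring consists of polynomials or of convergent power
series. We know of no counterpart with delays. A local construction cannot
suffice there, since $\pi^{-1}$ couples infinitely many instants. Nor does the
general stable range theorem apply directly to two inputs, since
$\RR[t][\delta,\partial]$ has Krull dimension greater than one.

We obtain the following results.
\begin{enumerate}
\item For retarded and neutral systems with analytic coefficients, in the
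explicit form \eqref{sysX} below, a nonsingular output exists if, and only if,
a controllability matrix has a pole-free right inverse. If $m=1$ this must be
the square controllability matrix. If $m\ge2$ it may have any length
(Theorem~\ref{thm:explicit}).
\item For $m\ge2$ this condition follows from $\pi$-flatness alone, under a
finiteness assumption met by the usual classes of coefficients
(Corollary~\ref{cor:tame}).
\item For $m\ge2$ and coefficients in $\RR(t)$, or in
$\RR(\cos\omega t,\sin\omega t)$, every $\pi$-flat system \eqref{sysF} has a
nonsingular output with $\pi\in\RR[\delta]$ (Theorem~\ref{thm:implicit}).
\item For every $m$ there is a $\pi$-flat system of advanced type, with
coefficients in $\RR[t,\cos t,\sin t]$, that has no nonsingular output
(Theorem~\ref{thm:counter}). The obstruction is a chain of poles of increasing
order, spaced by the delay, which cancel in all the system variables.
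\end{enumerate}

Section~\ref{sec:op} introduces pole-free operators and Section~\ref{sec:mat}
studies controllability matrices over them. Section~\ref{sec:sys} contains the
theorems, and Section~\ref{sec:ex} returns to Example~\ref{ex:intro}. A lemma on
differential operators is proved in the appendix.

\section{Operators}\label{sec:op}

\subsection{Recalls on Laurent series and signals}

The commutation rules are $\delta a(t)=a(t-\tau)\delta$,
$\partial a=a\partial+\dot a$ and $\delta\partial=\partial\delta$. The division
ring of fractions $K(\delta)$ of $K[\delta]$ embeds in the Laurent series ring
$K(\!(\delta)\!)$, on which a dot denotes termwise differentiation. An element
of $\Ob=K(\delta)[\partial]$ thus has an expansion
\begin{equation}\label{eq:laurent}
L=\sum_{j\ge-N}L_j\delta^j,\qquad L_j\in K[\partial]\text{ of bounded degree}.
\end{equation}
We say that $L$ has at most $N$ \emph{predictions}.

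As in \cite{ACLM}, the signal space $\cS$ consists of the functions that vanish
on a left half-line and are smooth outside a closed discrete set. Functions that
agree outside such a set are identified, so $\partial$ ignores jumps. Applied to
a signal, the series \eqref{eq:laurent} is locally finite, and $\cS$ is an
$\Ob$-module. The germ of $Lf$ at $t$ depends only on the germs of $f$ at the
points $t-j\tau$, $j\ge-N$.

\subsection{Pole-free operators}

Let $\cC\subset\cS$ be the space of signals that are smooth on all of $\RR$, and
let $\cA$ be the ring of real analytic functions on $\RR$. Put
\[
\cV=K(\delta)\cap\cA[[\delta]],\qquad
\cR=K(\delta)\cap\cA(\!(\delta)\!),\qquad
\cD=\cR[\partial].
\]
The elements of $\cD$ are called \emph{pole-free}. A square matrix over $\cV$
whose constant term is invertible over $\cA$ is invertible over
$\cA[[\delta]]$. It is then invertible over $K(\delta)$, hence over $\cV$.

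\begin{lem}\label{lem:test}
Let $L\in\Ob$. Then $L\cC\subseteq\cC$ if, and only if, $L\in\cD$. Moreover,
$L\cC=0$ implies $L=0$.
\end{lem}
\begin{proof}
Elements of $\cD$ clearly preserve $\cC$. Given $t_1$, $j$ and $i\ge0$, choose
$f\in\cC$ supported within $\tau/2$ of $t_1-j\tau$, with
$f(t-j\tau)=(t-t_1)^i$ near $t_1$. Then $Lf=L_j\bigl((t-t_1)^i\bigr)$ near
$t_1$. By induction on $i$, the coefficient of $\partial^i$ in $L_j$ has no pole
at $t_1$ if $L\cC\subseteq\cC$, and vanishes if $L\cC=0$.
\end{proof}

The next lemma replaces Stafford's comaximality arguments \cite{St78}, which
rest on finiteness properties that the non-Noetherian ring $\cA$ lacks. It
allows zeros of unbounded order. Its proof is in Appendix~\ref{app}.

\begin{lem}[Separation]\label{lem:sep}
Let $V\subset\cA$ be a finite-dimensional real vector space. For all but
countably many $\lambda\in\RR$ there is $H\in\cA[\partial]$ such that $H(f)=0$
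and $H(e^{\lambda t}f)=f$ for all $f\in V$.
\end{lem}

\section{Matrices \& Pole-Free Right Inverses}\label{sec:mat}

Fix $A=\sum_{j\ge0}A_j\delta^j\in\cV^{n\times n}$ and
$B=\sum_{j\ge0}B_j\delta^j\in\cV^{n\times m}$, and denote the columns of $B$ by
$b_1,\dots,b_m$. Let $\Phi\in\Gl_n(\cA)$ solve $\dot\Phi=A_0\Phi$. We set
\[
\nabla v=Av-\dot v,\qquad W_\nu(B)=(B,\nabla B,\dots,\nabla^{\nu-1}B).
\]
Without delays, $W_\nu(B)$ is the controllability matrix of Silverman and
Meadows \cite{SM}, up to signs. For $p\in K(\delta)$ we have
\begin{equation}\label{eq:leibniz}
\nabla(vp)=(\nabla v)p-v\dot p .
\end{equation}
Hence the column space $\cX=\cR^n$ is a right $\cD$-module, with $v\cdot p=vp$
and $v\cdot\partial=\nabla v$. The $b_i$ generate $\cX$ exactly when some
$W_\nu(B)$ has a right inverse over $\cR$. From the operator identity
$v\partial-\nabla v=(\partial-A)v$ we also get
\begin{equation}\label{eq:division}
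vL-v\cdot L\in(\partial-A)\cD^n\qquad(v\in\cX,\ L\in\cD).
\end{equation}

For $r\ge0$, the truncation $\cX_r=\cV^n/\cV^n\delta^{r+1}$ is a right
$\cV[\partial]$-module. As a right $\cA$-module it is free on the columns of
$\ID_n,\delta\ID_n,\dots,\delta^r\ID_n$. By \eqref{eq:leibniz}, solving a linear
ordinary differential equation with analytic coefficients gives another
$\cA$-basis, annihilated by $\nabla$. We call it a \emph{horizontal basis}. In
such a basis $\partial$ acts on coordinates as $-d/dt$. Every submodule of
$\cX_r$ is therefore stable under the coordinatewise action of $\cA[\partial]$.

\begin{lem}\label{lem:trunc}
A family of vectors in $\cV^n$ generates $\cX$ if, and only if, for some $r$,
the submodule that it generates in $\cX_r$ contains the columns of
$\delta^r\ID_n$.
\end{lem}
\begin{proof}
If the family generates $\cX$, express the unit vectors through it and multiply
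on the right by a high power of $\delta$. Conversely, the condition says that
the family generates the columns of $(\ID_n+G\delta)\delta^r$ for some
$G\in\cV^{n\times n}$. This matrix is invertible over $\cR$.
\end{proof}

We now concentrate the inputs in one channel, in the spirit of Heymann's lemma
\cite{Hey}. The final column operations are the usual stable range argument
(cf.\ \cite{QR07}).

\begin{prop}\label{prop:merge}
Let $m\ge2$ and let $b_1,\dots,b_m$ generate $\cX$. There are $U\in\Gl_m(\cD)$,
$Z\in\cD^{n\times m}$ and $c\in\cA^n$ such that $W_n(c)\in\Gl_n(\cR)$ and
\begin{equation}\label{eq:BU}
BU=(0,c,0,\dots,0)+(\partial-A)Z .
\end{equation}
\end{prop}
\begin{proof}
Take $r$ as in Lemma~\ref{lem:trunc}. Let $V$ be spanned by the coordinates of
$b_1$ and $b_m$ in a horizontal basis of $\cX_r$, and take $\lambda$ and $H$
from Lemma~\ref{lem:sep}. Applied to the coordinates of $b_1+b_me^{\lambda t}$,
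the operator $H$ returns those of $b_m$. So the submodule of $\cX_r$ generated
by $b_1+b_me^{\lambda t}$ contains $b_m$ and $b_1$. By Lemma~\ref{lem:trunc},
the vectors $b_1+b_me^{\lambda t},b_2,\dots,b_{m-1}$ generate $\cX$. Repeating
the argument yields a single generator $g=b_1+\sum_{i\ge2}b_ie^{\lambda_it}$.

Put $c=\Phi p$, with $p=(1,t,\dots,t^{n-1})^T$. The constant term of $\nabla^ic$
is $(-1)^i\Phi p^{(i)}$, and the Wronskian of $p$ is a nonzero constant. Hence
$W_n(c)\in\Gl_n(\cV)$, and $c$ also generates $\cX$. Each of the steps
\[
(b_1,\dots,b_m)\to(g,b_2,\dots,b_m)\to(g,c,0,\dots,0)\to(0,c,0,\dots,0)
\]
is thus a product of elementary column operations over $\cD$, for the action on
$\cX$. Let $U$ be their product. Then \eqref{eq:division} gives \eqref{eq:BU}.
\end{proof}

\begin{defn}\label{def:tame}
The pair $(A,B)$ is \emph{tame} if every finite set of translates, by multiples
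of $\tau$, of entries of the $A_j$ and $B_j$ lies in a Noetherian subring of
$\cA$ that is closed under differentiation.
\end{defn}

\begin{ex}\label{ex:tame}
Let $w$ be a solution, defined on $\RR$, of a polynomial system $\dot w=p(w)$.
Its translates solve the same system, so coefficients that are polynomial in $w$
are tame by Hilbert's basis theorem. This covers polynomials, exponentials,
sines, $1/(1+t^2)$, $\tanh t$, $\sin(t^2)$, and their sums and products.
Coefficients $\varphi(\omega_1t,\dots,\omega_kt)$, with fixed $\omega_i$ and
$\varphi$ analytic on the torus, are also tame, because the analytic functions
on a torus form a Noetherian ring \cite{Frisch}.
\end{ex}

\begin{prop}\label{prop:tame}
If $(A,B)$ is tame and some $W_d(B)$ has a right inverse over $K(\delta)$, then
some $W_\nu(B)$ has a right inverse over $\cR$.
\end{prop}
\begin{proof}
For some $r$ we have $W_d(B)H=\delta^r\ID_n$ with $H$ over $K[[\delta]]$. Let
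$\mathcal Y\subseteq\cX_r$ be the submodule generated by the $b_k$. It is the
$\cA$-span of the vectors $\nabla^i(b_k\delta^j)$, $i\ge0$, $0\le j\le r$.
Truncating $H$ and clearing denominators on the right, we find $a\in\cA$,
$a\ne0$, such that $\mathcal Y$ contains the columns of $\delta^ra\ID_n$.

In the original basis of $\cX_r$, the matrix of $\nabla$ and the coordinates of
the $b_k\delta^j$ lie in a ring as in Definition~\ref{def:tame}. So do the
coordinates of all the $\nabla^i(b_k\delta^j)$. Finitely many of these vectors
therefore span $\mathcal Y$ over $\cA$. Let $G$ be their coordinate matrix in a
horizontal basis. As $\mathcal Y$ is stable under $\nabla$, we have
$\dot G=G\Gamma$ with $\Gamma$ analytic. Thus $G=G(0)\Psi$, where
$\dot\Psi=\Psi\Gamma$ and $\Psi(0)=\ID$. Since $\Psi$ is invertible over $\cA$,
the module $\mathcal Y$ consists of all analytic vector functions with values in
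the fixed space $\operatorname{im}G(0)$. The factor $a$ can then be cancelled,
and Lemma~\ref{lem:trunc} applies.
\end{proof}

\section{Systems}\label{sec:sys}

\subsection{Recalls on the framework}

Let $\cB\subseteq\cS^{n+m}$ be the set of solutions of \eqref{sysF}. The first
half of the following definition is taken from \cite[Def.~2 and Rem.~1]{ACLM}.

\begin{defn}\label{def:flat}
System \eqref{sysF} is \emph{$\pi$-flat} if there are matrices $\bar P,\bar Q$
over $\Ob$ with $\bar Q\cS^m=\cB$ and $\bar P\bar Q=\ID_m$. Here
$\pi\in K[\delta]$ is a common left denominator of $\bar P$ and $\bar Q$, not
prescribed in advance, and $y=\bar P\xi$ is a \emph{$\pi$-flat output}.

The output is \emph{nonsingular} if, for all $\xi\in\cB$, we have $y\in\cC^m$
if, and only if, $\xi\in\cC^{n+m}$.
\end{defn}

If $\bar P$ and $\bar Q$ are pole-free, the output is nonsingular. If the output
is nonsingular, $\bar Q$ is pole-free by Lemma~\ref{lem:test}. The same lemma
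shows that $F\bar Q=0$ for every $\pi$-flat output.

\begin{lem}\label{lem:change}
Let $(\bar P,\bar Q)$ define a $\pi$-flat output. Let $P_1,Q_1$ be matrices over
$\Ob$ of the same sizes, with $FQ_1=0$ and $P_1Q_1=\ID_m$. Then $Q_1=\bar QT$
with $T\in\Gl_m(\Ob)$, and $(P_1,Q_1)$ defines a $\pi$-flat output.
\end{lem}
\begin{proof}
The operator $\bar Q\bar P$ is the identity on $\cB\supseteq Q_1\cS^m$. By
Lemma~\ref{lem:test}, $Q_1=\bar QT$ with $T=\bar PQ_1$. The square matrix $T$
has the left inverse $P_1\bar Q$, which is two-sided because $\Ob$ embeds in a
division ring. Hence $Q_1\cS^m=\cB$.
\end{proof}

\subsection{Retarded and neutral systems}

In this subsection the system is
\begin{equation}\label{sysX}
\dot x=Ax+Bu,\qquad A\in\cV^{n\times n},\quad B\in\cV^{n\times m},
\end{equation}
with $\xi=(x,u)$. Clearing a left denominator puts it in the form \eqref{sysF}
without changing $\cB$. Every system $E\dot x=A'x+B'u$ over $\cA[\delta]$ is of
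this type, provided that the constant term $E_0(t)$ of $E$ is invertible for all
$t$. If the coefficients of $E,A',B'$ satisfy the condition of
Definition~\ref{def:tame}, then $(E^{-1}A',E^{-1}B')$ is tame. Indeed, one only
has to invert translates of $\det E_0$, which preserves the two required
properties of the subring.

\begin{thm}\label{thm:explicit}
Consider System \eqref{sysX}.
\begin{itemize}
\item[(i)] If $m=1$, it has a nonsingular $\pi$-flat output if, and only if,
$W_n(B)$ is invertible over $\cR$.
\item[(ii)] If $m\ge2$, it has a nonsingular $\pi$-flat output if, and only if,
$W_\nu(B)$ has a right inverse over $\cR$ for some $\nu$.
\end{itemize}
In both cases $\bar P$ and $\bar Q$ can then be chosen pole-free.
\end{thm}

\begin{cor}\label{cor:tame}
If $m\ge2$, $(A,B)$ is tame and \eqref{sysX} is $\pi$-flat, then \eqref{sysX}
has a nonsingular $\pi$-flat output.
\end{cor}

\begin{rem}
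These statements concern the series $\pi^{-1}P$ and $\pi^{-1}Q$, which are the
operators acting on signals. They do not assert that $\pi^{-1}$, $P$ and $Q$ are
separately pole-free. Section~\ref{sec:ex} shows that neither $m\ge2$ nor
tameness can be dropped from the corollary.
\end{rem}

The proof uses three lemmas, and two consequences of the method of steps. First,
each $u\in\cC^m$ determines a unique $x\in\cC^n$ with $(x,u)\in\cB$. Uniqueness
also holds among signals that are smooth on a half-line $(-\infty,T)$. Second,
for $t_*\in\RR$ and $v\in\RR^n$ there is $(x,0)\in\cB$ such that $x=0$ before
$t_*$, $x=\Phi v$ on $(t_*,t_*+\tau)$, and $x$ is analytic outside
$t_*+\tau\ZZ$. We call $x$ a \emph{free motion} starting at $t_*$.

Eliminating the derivatives of $x$ by \eqref{sysX}, we can write any $\pi$-flat
output as
\begin{equation}\label{eq:CD}
y=Cx+Du,\qquad C\in K(\delta)^{m\times n},\quad D\in\Ob^{m\times m}.
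\end{equation}

\begin{lem}\label{lem:C}
If $y$ is nonsingular, then $C\in\cR^{m\times n}$.
\end{lem}
\begin{proof}
Write $C=\sum C_j\delta^j$. Suppose that $j$ is the least index for which $C_j$
has a pole, say at $t_1$. Take a free motion $x$ starting at $t_1-j\tau-\tau/2$.
Near $t_1$, its output $y=Cx$ is $C_j(t)\Phi(t-j\tau)v$ plus an analytic
function. We choose $v$ so that $y$ has a pole at $t_1$, and construct a smooth
trajectory whose output has the same germ there.

Let $\bar P$ and $\bar Q$ have at most $N\ge0$ predictions. Put
$\Omega=t_1+\tau\ZZ$ and $T=t_1+(N+1)\tau$. The signal $y$ has finitely many
singular points in $(-\infty,T+N\tau]$. Choose a smooth $\tau$-periodic function
$\chi$, equal to $1$ near $\Omega$ and to $0$ near those of these points that
are not in $\Omega$. Let $\tilde\xi=\bar Q(\chi y)\in\cB$.

At each point of $\Omega$, the germ of $\tilde\xi$ is that of $\bar Qy=(x,0)$,
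which is smooth. At a point $t<T$ outside $\Omega$, it is smooth because
$\bar Q$ is pole-free and $\chi y$ is smooth at all $t-i\tau$, $i\ge-N$. So
$\tilde\xi$ is smooth on $(-\infty,T)$.

Choose an input in $\cC^m$ that agrees with that of $\tilde\xi$ before
$T-\tau/2$. The smooth trajectory $\hat\xi$ that it determines agrees with
$\tilde\xi$ before $T-\tau/2$. Near $t_1$ we obtain
$\bar P\hat\xi=\bar P\tilde\xi=\chi y=y$. This has a pole, which contradicts
nonsingularity.
\end{proof}

\begin{lem}\label{lem:nec}
Let $x=Q_xy$, $u=Q_uy$ be the parametrization by a $\pi$-flat output, and let
$d=\deg_\partial Q_u$. Then $W_d(B)$ has a right inverse over $K(\delta)$. If
the output is nonsingular, it has one over $\cR$.
\end{lem}
\begin{proof}
Let $R$ be $\cR$ in the nonsingular case and $K(\delta)$ otherwise. Write
$Q_x=\sum X_i\partial^i$ and $Q_u=\sum U_i\partial^i$, with coefficients over
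$R$. The identity $(\partial-A)Q_x=BQ_u$ gives $X_i=0$ for $i\ge d$, and
\[
X_{i-1}=\nabla X_i+BU_i\qquad(i\ge1).
\]
By \eqref{eq:leibniz} and descending induction, the columns of $X_i$ lie in the
right $R$-span of those of $W_{d-i}(B)$. So $Q_x=W_d(B)H$ with $H$ over
$R[\partial]$.

The matrix $C$ of \eqref{eq:CD} is over $R$ by Lemma~\ref{lem:C}. Division by
the monic operator $\partial-A$ gives $HC=C'+H'(\partial-A)$ with $C'$ over $R$.
Every free motion then satisfies $x=Q_xCx=W_d(B)C'x$. Suppose that
$G=\ID_n-W_d(B)C'$ is nonzero, with lowest term $G_j\delta^j$. On
$(t_*+j\tau,t_*+(j+1)\tau)$ the equation $Gx=0$ reads
$G_j(t)\Phi(t-j\tau)v=0$. As $v$ is arbitrary, $G_j=0$, a contradiction.
\end{proof}

The last lemma is Silverman's canonical form \cite{Sil}, with noncommutative
coefficients.

\begin{lem}\label{lem:canon}
Let $R$ be $\cR$ or $K(\delta)$, and let $c\in\cV^n$ satisfy
$W_n(c)\in\Gl_n(R)$. Then $\dot x=Ax+cu$ has a $\pi$-flat output with
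$\bar P,\bar Q$ over $R[\partial]$ and $\deg_\partial Q_u=n$.
\end{lem}
\begin{proof}
Let $\ell_0$ be the last row of $W_n(c)^{-1}$, and put
$\ell_{i+1}=\ell_iA+\dot\ell_i$. We have
$\ell_{i+1}v=\ell_i\nabla v+\frac{d}{dt}(\ell_iv)$. By induction on $i$, the
element $\ell_i\nabla^jc$ is $0$ for $i+j<n-1$ and $1$ for $i+j=n-1$. The matrix
$O$ with rows $\ell_0,\dots,\ell_{n-1}$ is therefore invertible over $R$. In the
variables $\zeta_i=\ell_ix$ the system becomes $\dot\zeta_i=\zeta_{i+1}$ for
$i<n-1$, and $\dot\zeta_{n-1}=\ell_nO^{-1}\zeta+u$. Thus
\[
y=\ell_0x,\qquad x=O^{-1}(y,\dots,y^{(n-1)})^T,\qquad u=y^{(n)}-\ell_nx .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit} and Corollary~\ref{cor:tame}]
(i) Sufficiency is Lemma~\ref{lem:canon}. Conversely, take a nonsingular output.
By Lemma~\ref{lem:nec}, $W_d(B)$ has a right inverse over $\cR$, where
$d=\deg_\partial Q_u$. The column spaces of the $W_i(B)$ over $K(\delta)$ grow
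strictly until they become stationary, so $W_n(B)$ is invertible over
$K(\delta)$. Lemma~\ref{lem:canon} gives a second output, for which the degree
is $n$. By Lemma~\ref{lem:change} the two outputs differ by a unit of $\Ob$,
which has degree $0$. Hence $d=n$, and $W_n(B)^{-1}$ is over $\cR$.

(ii) Necessity is Lemma~\ref{lem:nec}. Conversely, take $U,Z,c$ from
Proposition~\ref{prop:merge}. The change of variables
\[
u=Uv,\qquad x=z+Zv
\]
is invertible over $\cD$. By \eqref{eq:BU}, it turns \eqref{sysX} into
$\dot z=Az+cv_2$, the other $v_i$ being free. By Lemma~\ref{lem:canon},
$(\ell_0z,v_1,v_3,\dots,v_m)$ is a $\pi$-flat output with $\bar P$ and $\bar Q$
pole-free.

The corollary follows from Lemma~\ref{lem:nec}, Proposition~\ref{prop:tame} and
(ii).
\end{proof}

\subsection{Implicit systems}

We return to \eqref{sysF}. The system may now be of advanced type, its leading
coefficients may vanish, and $F$ itself may have poles.

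\begin{thm}\label{thm:implicit}
Let $m\ge2$ and let \eqref{sysF} be $\pi$-flat. Assume that the coefficients of
$F$ all belong to
\[
\text{(a)}\ \ \RR(t),\qquad\text{or}\qquad
\text{(b)}\ \ \RR(\cos\omega t,\sin\omega t)\ \text{ for some }\omega>0.
\]
Then there is a nonsingular output with $\bar P=\pi^{-1}P$, $\bar Q=\pi^{-1}Q$
and $\pi\in\RR[\delta]$. The matrices $P,Q$ over $\Op$ have coefficients in
$\RR[t]$ in case (a), and in
$\RR[\cos\frac{\omega t}2,\sin\frac{\omega t}2]$ in case (b).
\end{thm}

No relation between $\omega$ and $\tau$ is assumed. The idea is to invert only
the time-invariant polynomials in $\delta$, and to regard $t$, or
$e^{i\omega t}$, as the Ore variable. We need three classical results.
\begin{itemize}
\item[(R1)] Let $R$ be a commutative principal ideal domain containing
$\mathbb Q$. Let $\theta$ be a derivation, or $\alpha$ an automorphism, that
leaves no nonzero proper ideal stable. Then the Ore extension $R[\eta;\theta]$,
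respectively $R[\eta^{\pm1};\alpha]$, is a Noetherian domain whose Krull and
global dimensions are at most $1$ \cite[\S\S6.6, 7.10, 7.11]{MR}.
\item[(R2)] Let $\cP$ be a commutative Noetherian ring of finite global
dimension. Let $\Lambda$ be an Ore localization of an iterated Ore extension of
$\cP$, the twisting endomorphisms being bijective. Then the map
$K_0(\cP)\to K_0(\Lambda)$ of Grothendieck groups is onto \cite[Ch.~12]{MR}.
\item[(R3)] Over a Noetherian domain of Krull dimension at most $1$, a finitely
generated stably free module of rank at least $2$ is free
(\cite{St77}, \cite[Ch.~11]{MR}).
\end{itemize}
Let $\cP$ be $\RR[t]$ in case (a) and $\RR[\cos\omega t,\sin\omega t]$ in case
(b). Let $\Lambda\subset\cD$ be the ring generated by $\cP$ and
$R=\RR(\delta)[\partial]$.

\begin{lem}\label{lem:dim}
The ring $\Lambda$ is the Ore localization of $\cP[\delta,\partial]$ at
$\RR[\delta]\setminus\{0\}$. It is a Noetherian domain of Krull dimension at
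most $1$, and its left ideals are projective.
\end{lem}
\begin{proof}
(a) The map $\theta(p)=tp-pt$ is a derivation of $R$, with
$\theta(\delta)=\tau\delta$ and $\theta(\partial)=-1$. The powers of $t$ are
independent over $R$, as the expansion \eqref{eq:laurent} shows. So
$\Lambda=R[t;\theta]$. A stable nonzero proper ideal of $R$ would have a
generator
\[
p=\partial^k+c(\delta)\partial^{k-1}+\cdots,\qquad k\ge1 .
\]
Since $\theta(p)$ has lower degree, it would vanish, giving
$\tau\delta\,c'(\delta)=k$. This is impossible, because the Laurent series on
the left has no constant term. Thus (R1) applies.

(b) Put $\eta=e^{i\omega t}$. In the same way,
$\Lambda\otimes\CC=(R\otimes\CC)[\eta^{\pm1};\alpha]$, where
$\alpha(\delta)=e^{i\omega\tau}\delta$ and $\alpha(\partial)=\partial-i\omega$.
The monic generator $p$ of a stable nonzero proper ideal would satisfy
$\alpha(p)=p$, giving $c(e^{i\omega\tau}\delta)-c(\delta)=ki\omega$. Again the
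left side has no constant term, so (R1) applies to $\Lambda\otimes\CC$. The map
$I\mapsto I\otimes\CC$ preserves strict inclusions of one-sided ideals. Hence
$\Lambda$ is Noetherian of Krull dimension at most $1$. For a left ideal $I$,
the module $I\otimes\CC\cong I\oplus I$ is projective over $\Lambda\otimes\CC$,
hence over $\Lambda$. So $I$ is projective.

In both cases an element of $\Lambda$ is a finite combination of powers of $t$,
or of $\eta$, whose coefficients can be placed on either side. These
coefficients have a common denominator in $\RR[\delta]$. This proves the first
assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:implicit}]
After multiplication by a function, $F$ has entries in $\cP[\delta,\partial]$.
Let $M$ be the quotient of $\Lambda^{1\times(n+m)}/\Lambda^{1\times n}F$ by its
torsion submodule. It has rank $m$, since the rank of $F$ is unchanged by an
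extension of division rings. A finitely generated torsion-free module over a
Noetherian domain embeds in a free module. So $M$ is projective, by
Lemma~\ref{lem:dim}.

In case (a) put $\cP'=\cP$ and $\Lambda'=\Lambda$. In case (b) let $\cP'$ and
$\Lambda'$ be the rings obtained by replacing $\omega$ with $\omega/2$. Every
finitely generated projective $\cP$-module becomes free over $\cP'$. This is
clear in case (a). In case (b), $\cP$ is the coordinate ring of the circle, a
Dedekind domain whose class group is generated by the ideal
$(1-\cos\omega t,\sin\omega t)$. Over $\cP'$ this ideal is generated by
$\sin\frac{\omega t}2$.

By (R2), $\Lambda'\otimes_\Lambda M$ is stably free. By Lemma~\ref{lem:dim} for
$\Lambda'$ and (R3), it is free of rank $m$. In a basis, the projection from
$\Lambda'^{\,1\times(n+m)}$ and a section of it are given by matrices $Q_1$ and
$P_1$ over $\Lambda'$, with $FQ_1=0$ and $P_1Q_1=\ID_m$. They define a
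$\pi$-flat output by Lemma~\ref{lem:change}. It is nonsingular because
$\Lambda'\subset\cD$. Finally, Lemma~\ref{lem:dim} provides a common left
denominator in $\RR[\delta]$, with numerators over $\cP'[\delta,\partial]$.
\end{proof}

Corollary~\ref{cor:tame} allows polynomial and trigonometric coefficients in the
same system. Theorem~\ref{thm:implicit} cannot be extended in this way.

\begin{thm}\label{thm:counter}
Let $\tau$ be the smallest positive zero of the sine. For every $m\ge1$, the
system
\begin{equation}\label{eq:counter}
\begin{aligned}
\dot x_1(t-\tau)-2\bigl(\tfrac t\tau-1\bigr)\cos t\;x_1(t)
  &=u_1(t-\tau)+2\sin t\;u_1(t),\\
\dot x_i&=u_i\qquad(2\le i\le m)
\end{aligned}
\end{equation}
is $\pi$-flat and has no nonsingular $\pi$-flat output.
\end{thm}
\begin{proof}
Put $s=2\sin t$, $\gamma=2(t/\tau-1)\cos t$, and
\[
f=\delta-s,\qquad g=\delta\partial+\gamma .
\]
Since $s(t-\tau)=-s(t)$ and $\gamma(t-\tau)=\dot s(t)-\gamma(t)$, we have
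\[
(\delta\partial-\gamma)f
=\delta^2\partial+s\delta\partial+(\dot s-\gamma)\delta+s\gamma
=(\delta+s)g .
\]
Both $f$ and $\delta+s$ are invertible in $K(\delta)$. The first equation of
\eqref{eq:counter} is therefore equivalent to
\[
x_1=fw,\qquad u_1=gw,\qquad\text{with } w=f^{-1}x_1 ,
\]
and $(w,x_2,\dots,x_m)$ is a $\pi$-flat output.

Suppose that $y$ is a nonsingular output. Then $w=Ly$ for a row
$L=\sum L_{(i)}\partial^i$, with $L_{(i)}$ over $K(\delta)$. The row $gL$, which
gives $u_1$, is pole-free. Its coefficient of $\partial^{i+1}$ is
$\delta L_{(i)}+\delta\dot L_{(i+1)}+\gamma L_{(i+1)}$. By descending induction
on $i$, the row $L$ is pole-free. Thus $w$ is smooth along every smooth
trajectory. We now exhibit a smooth trajectory along which it is not.

The function $-(t/\tau)\cot t$ has only simple poles, with residue $-k$ at
$k\tau$. It is therefore the logarithmic derivative of some $h\in K$ with
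$h(0)=1$. (Up to scaling of the variable, $1/h$ is H\"older's double sine; see
\cite{KK}.) The function $h$ has a pole of order $k$ at $k\tau$ for each
$k\ge1$, and no other real pole.

The quotient $h(t-\tau)/h(t)$ has logarithmic derivative $\cot t$, so it is a
constant multiple of $\sin t$. Euler's integral
$\int_0^{\tau/2}t\cot t\,dt=\frac\tau2\ln2$ gives $h(\pm\tau/2)=2^{\mp1/2}$, so
the constant is $2$. Consequently
\[
h(t-\tau)=s(t)h(t),\qquad
\dot h(t-\tau)=-\bigl(\tfrac t\tau-1\bigr)\cot t\;h(t-\tau)=-\gamma(t)h(t),
\]
that is, $f$ and $g$ annihilate $h$.

Let $\chi$ be smooth, equal to $0$ for $t\le0$ and to $1$ for $t\ge\tau/2$, and
put $w=\chi h\in\cS$. The difference $w-h$ is smooth on $\RR$. Hence
$x_1=fw=f(w-h)$ and $u_1=gw=g(w-h)$ belong to $\cC$. Setting the other variables
to zero gives a smooth trajectory, although $w$ has a pole at each $k\tau$,
$k\ge1$.
\end{proof}

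\section{Example}\label{sec:ex}

\subsection{Existence of a nonsingular output}

Consider \eqref{eq:ex} with $a\in\cA$, $a\ne0$. Here $b=(0,\delta)^T$ and
\[
\nabla^{i+1}b=\bigl((-1)^ia^{(i)}(\delta^2-\delta^3),\,0\bigr)^T\qquad(i\ge0).
\]
Since $\delta^2-\delta^3$ is a unit of $\cR$, the matrix $W_\nu(b)$, $\nu\ge2$,
has a right inverse over $\cR$ exactly when $a,\dot a,\dots,a^{(\nu-2)}$ have no
common zero. By Theorem~\ref{thm:explicit}(i), System \eqref{eq:ex} has a
nonsingular output if, and only if, $a$ never vanishes.

Now append the integrator $\dot x_3=u_2$, which does not interact with
\eqref{eq:ex}. By Theorem~\ref{thm:explicit}(ii), the enlarged system has a
nonsingular output if, and only if, the zeros of $a$ have bounded order. If $a$
has a zero of order $k$, Lemma~\ref{lem:nec} shows that every nonsingular output
has $\deg_\partial Q_u\ge k+2$.

\subsection{Motion Planning}

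Take $a=\sin t$ and $\tau=1$ in the enlarged system. With the output
$(x_1,x_3)$, a smooth reference gives a smooth input only if $\dot x_1$ vanishes
at every zero of the sine. Consider instead
\[
y_1=x_1+\sin t\cos t\;x_3,\qquad
y_2=(\delta-\delta^2)x_2-2\sin t\;x_3+\cos t\;\dot x_3 .
\]
Substitution shows that the trajectories are exactly
\begin{align*}
x_3&=\dot y_1-\sin t\;y_2, & u_2&=\dot x_3,\\
x_1&=y_1-\sin t\cos t\;x_3,\\
x_2&=\sum_{j\ge-1}\delta^j\bigl(y_2+2\sin t\;x_3-\cos t\;\dot x_3\bigr),
 & u_1&=\delta^{-1}\dot x_2 .
\end{align*}
No division by a function occurs. Every $y\in\cC^2$ yields a smooth trajectory,
and every trajectory in $\cC^5$ arises from exactly one such $y$. The
denominator is still $\pi=\delta^3-\delta^2$, as in \cite{ACLM}.

\section{Conclusion}

For retarded and neutral systems in the explicit form \eqref{sysX}, the
existence of a nonsingular $\pi$-flat output is decided by the pole-free right
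inverses of the controllability matrices. A $\pi$-flat system with at least two
inputs always has such an output if it is of this form and tame, or if it is of
any form with rational, or with trigonometric rational, coefficients.

We have no criterion for implicit systems with arbitrary meromorphic
coefficients. Theorem~\ref{thm:counter} shows that one would have to detect
infinite chains of poles. We have also not studied the cost of the
constructions. The one for Theorem~\ref{thm:explicit} requires solving ordinary
differential equations, so it is not a purely symbolic algorithm.

\appendix
\section{Proof of the Separation Lemma}\label{app}

We may assume that $V$ has a basis $f_1,\dots,f_d$ with $d\ge1$. Define
$M_0=1$ and $M_i=(\partial-\dot g_i/g_i)M_{i-1}$, where $g_i=M_{i-1}(f_i)$. Here
$g_i\neq0$, since an operator of order $i-1$ has at most $i-1$ independent
solutions in $K$. The monic operator $M=M_d$ annihilates $V$. Logarithmic
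derivatives have simple poles, so the coefficient of $\partial^i$ in $M$ has
poles of order at most $d-i$.

By Weierstrass' theorem there is $a\in\cA$ with zeros of order $d$ at the poles
of $M$ and no other zeros. Put $L=aM\in\cA[\partial]$ and
$L_\lambda=e^{-\lambda t}Le^{\lambda t}$; the latter is obtained from $L$ by
replacing $\partial$ with $\partial+\lambda$. Consider the left ideal
\[
I=\cA[\partial]L_\lambda+\cA[\partial]L .
\]
If $1=H'L_\lambda+H''L$, then $H=H'e^{-\lambda t}L$ has the required properties.
We show that $1\in I$ for all but countably many $\lambda$.

\medskip\noindent
\emph{Step 1: $I$ contains a function.}
Let $\rho(t,\lambda)\in\cA[\lambda]$ be the determinant of the coefficients of
the $2d$ operators $\partial^iL$ and $\partial^iL_\lambda$, $0\le i<d$, in the
basis $1,\partial,\dots,\partial^{2d-1}$. Multiplication by the adjugate matrix
shows that $\rho(\cdot,\lambda)\in I$.

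In the two rows with index $i$, the coefficient of $\partial^j$ has degree at
most $d+i-j$ in $\lambda$. The terms attaining this bound come from
$a\partial^{d+i}$ and $a\partial^i(\partial+\lambda)^d$. The leading term of
$\rho$ is thus $a^{2d}$ times the resultant of $z^d$ and $(z+\lambda)^d$, up to
sign. It equals $\pm a^{2d}\lambda^{d^2}$.

\medskip\noindent
\emph{Step 2: its zeros have bounded order.}
Write $\rho=\pm a^{2d}p_1\cdots p_l$, with $l\le d^2$ and each $p_i$ monic and
irreducible in $K[\lambda]$. If $\dot p_i=0$, then $p_i\in\RR[\lambda]$, and we
exclude its roots. Otherwise $\dot p_i$ has lower degree than $p_i$, so
$\alpha_ip_i+\beta_i\dot p_i=1$ for some $\alpha_i,\beta_i\in K[\lambda]$.

Let $\Sigma$ be the discrete set formed by the zeros of $a$ and the poles of the
coefficients of all the $p_i,\alpha_i,\beta_i$. Outside $\Sigma$, each
$p_i(\cdot,\lambda)$ has only simple zeros, so the zeros of
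$\rho(\cdot,\lambda)$ have order at most $d^2$. For $t_0\in\Sigma$, let
$k\le2d^2$ be the order of $a^{2d}$ at $t_0$. The $k$-th time derivative of
$\rho$ at $t_0$ is a nonzero polynomial in $\lambda$, and we exclude its roots.

Only countably many values have been excluded. For any other $\lambda$, all
zeros of $\rho(\cdot,\lambda)$ have order at most $2d^2$. Fix such a $\lambda$,
and let $w\in\cA$ have simple zeros exactly at the zeros of
$a\rho(\cdot,\lambda)$. Then
\[
w^{2d^2}\in I,\qquad w^dM=(w^d/a)L\in I .
\]

\medskip\noindent
\emph{Step 3: if $w^k\in I$ and $k\ge1$, then $w^{k-1}\in I$.}
By the bound on the poles, $w^dM$ lies in $\sum_i\cA w^i\partial^i$. Leibniz'
rule shows that conjugation by $w^k$ preserves this set. Hence
\[
w^k(w^dM)w^{-k}=\kappa+wG,\qquad G\in\cA[\partial],\quad
\kappa=w^{k+d}M(w^{-k})\in\cA .
\]
Multiplying by $w^{-1}$ on the left and by $w^k$ on the right gives
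\[
w^{k-1}(w^dM)=\kappa w^{k-1}+Gw^k,
\]
so that $\kappa w^{k-1}\in I$.

Let $t_0$ be a zero of $w$. The bound on the poles gives a monic indicial
polynomial $q$ of degree $d$: if $\varphi=(t-t_0)^j+\cdots$, then
$M(\varphi)=q(j)(t-t_0)^{j-d}+\cdots$. The orders at $t_0$ of the nonzero
elements of $V$ take $d$ distinct nonnegative values. These are roots of $q$,
hence all of its roots. Therefore
\[
\kappa(t_0)=\dot w(t_0)^d\,q(-k)\ne0 .
\]
So $\kappa^2+w^2$ is a unit of $\cA$. Since $(\kappa^2+w^2)w^{k-1}\in I$, we get
$w^{k-1}\in I$.

Descending from $k=2d^2$, we obtain $1\in I$. \qed

\end{document}
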